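\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title{Exponential and Gaussian behavior in the tails of lattice
distributions: a sharp integral test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fresen found approximate copies of
$\Lambda_n(x)=\exp(-x_1-\pi\sum_{i=2}^n x_i^2)$ in the tails of many
densities. They describe the limit of a random vector conditioned on a remote
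half-space. We determine how light the tail of a $\Z^n$-valued random vector
$Z$ can be, for $n\geq2$, if this limit is to hold in almost every direction.
If even its exponential component appears in a non-null set of directions,
then $\psi(R)=-\log\PP\{|Z|\geq R\}$ satisfies
\[
\int_1^\infty\frac{\psi(R)^{n+1}}{R^{2n+1}}\,dR<\infty .
\]
In particular $\PP\{|Z|\geq R\}\geq\exp(-o(R^{2n/(n+1)}))$. Conversely, for
every non-decreasing $\psi\geq0$ with a finite integral, we construct a lattice
distribution whose tail is eventually below $e^{-\psi}$ and which has the full
limit in almost every direction.

For the lattice distribution proportional to $\exp(-h^p)$, where $h$ is a norm
with a $C^2$ positively curved unit sphere and $1<p<2n/(n+1)$, the limit fails
in a set of directions of Hausdorff dimension $2n(p-1)/p$.
\end{abstract}

\section{Introduction}

We start with an outline, and postpone full statements to Section
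\ref{main}. Fix $n\geq2$ and let
\[
\Lambda_n(x)=\exp\Big(-x_1-\pi\sum_{i=2}^n x_i^2\Big).
\]
Fresen \cite{Fr} studied functions $f:\R^n\to(0,\infty)$ with a product,
homothetic or mixed homogeneous structure. Under smoothness and curvature
hypotheses, he showed that for points $y$ far out in the tail there is
$T\in GL(n)$ such that
\begin{equation}
\frac{f(y+Tx)}{f(y)}=(1+o(1))\Lambda_n(x)  \label{copy}
\end{equation}
uniformly on compact sets. When $f$ is a log-concave density this gives a limit
theorem for a random vector conditioned on a remote half-space. Rapid decay is
no obstacle there: his first example is $\exp(-x_1^4-x_2^4)$. We ask how far
the limit theorem extends to random vectors with integer coordinates.

Let $Z$ be a random vector in $\R^n$, let $\theta\in S^{n-1}$, and set
$Y=\ip{\theta}{Z}$. We call $\theta$ a \emph{Gauss-exponential direction} of
$Z$ if $Y$ is unbounded above and, for large $L$, there are $y_L\in\R^n$ and
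$T_L\in GL(n)$ with two properties. The map $x\mapsto y_L+T_Lx$ takes
$\{x:x_1>0\}$ onto $\{x:\ip{\theta}{x}>L\}$, and the law of $T_L^{-1}(Z-y_L)$
given $Y>L$ converges weakly, as $L\to\infty$, to the law with density
$\Lambda_n$ on $\{x:x_1>0\}$.

We call $\theta$ a \emph{Gumbel direction} if $Y$ is unbounded above and lies
in the max-domain of attraction of the Gumbel law. Equivalently, the excess
$Y-L$ given $Y>L$ is asymptotically exponential after scaling \cite{BH74}. The
first coordinate of $T_L^{-1}(Z-y_L)$ is a positive multiple of $Y-L$, so every
Gauss-exponential direction is a Gumbel direction.

For $\Z^n$-valued vectors, the possible tails are described by the condition
\begin{equation}
\int_1^\infty\frac{\psi(R)^{n+1}}{R^{2n+1}}\,dR<\infty .  \label{test}
\end{equation}
If the Gumbel directions of such a vector are not a null set, then
$\psi(R)=-\log\PP\{|Z|\geq R\}$ satisfies (\ref{test}). This is Theorem
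\ref{lower}, and it needs no regularity of the distribution. Theorem
\ref{sharp} shows that nothing more can be said about how light the tail is,
even if almost every direction is required to be Gauss-exponential. The
critical decay is therefore $\exp(-R^{2n/(n+1)})$, up to the correction given
by (\ref{test}).

\begin{example}
\label{threehalves}Let $Z_1,Z_2,\ldots$ be i.i.d. with $\PP\{Z_i=k\}$
proportional to $\exp(-|k|^{3/2})$, $k\in\Z$. No linear combination of
$Z_1,Z_2,Z_3$ lies in the Gumbel domain. For $n\geq4$, almost every direction
is Gauss-exponential for $(Z_1,\ldots,Z_n)$. Among the directions with no zero
coordinate, the exceptions then have Hausdorff dimension $2n/3$. These claims
are verified at the end of Section \ref{main}.
\end{example}

\subsection{Interpretation: extremes of integer-valued data}

The effect of discreteness in one dimension is classical. Anderson \cite{An}
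showed that an unbounded integer-valued variable $Y$ in the Gumbel domain must
satisfy
\begin{equation}
\PP\{Y>k+1\}/\PP\{Y>k\}\to1 .  \label{anderson}
\end{equation}
See also Shimura \cite{Sh} on the discretization of distributions in a
max-domain of attraction. Condition (\ref{anderson}) forces
$-\log\PP\{Y>R\}=o(R)$, which agrees with the value of $2n/(n+1)$ at $n=1$.

In higher dimensions the Gauss-exponential limit was studied by Balkema and
Embrechts \cite[Chapter III]{BE}, from whom we take the name. They treat
homothetic densities, and they allow Lebesgue measure to be replaced by other,
possibly discrete, measures. This is the closest earlier work that we know of.
Their limit is taken over all remote half-spaces, including the coordinate
ones. By (\ref{anderson}), a lattice distribution with a limit in that sense
has $\E e^{\varepsilon|Z|}=\infty$ for every $\varepsilon>0$. Our results show
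that discarding a null set of directions moves the barrier from the exponent
$1$ to the exponent $2n/(n+1)$, and no further. For instance, if a Gaussian
vector is rounded to any fixed precision, then almost no direction is a Gumbel
direction.

Diophantine conditions are also known to govern the accuracy of the central
limit theorem for discrete summands, see \cite{Bo}. In that setting the number
of summands grows, whereas here there is a single random vector.

\subsection{Interpretation: the determinant of $T$}

Let $f=\exp(-\rho(h))$, where $h$ is a norm with a smooth positively curved
unit sphere. At a point $y$ with $h(y)=t$, the matrix found in \cite{Fr} has a
determinant of order
\[
V(t)=t^{(n-1)/2}\rho'(t)^{-(n+1)/2}.
\]
This is the number of lattice points that one expects in the window where
(\ref{copy}) is observed. For $\rho(t)=t^p$ it tends to infinity exactly when
$p<2n/(n+1)$. If $p>1$ the window is much thinner than the lattice spacing, so
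it matters how well $\theta$ is approximated by rational directions.

For $\rho(t)=t^p(\log t)^{-\beta}$ with $1<p<2$, Theorem \ref{homo} shows that
the restriction of $f$ to $\Z^n$ is Gauss-exponential in almost every direction
if and only if the first of the two integrals
\[
\int^\infty\frac{dt}{tV(t)}\hspace{0.65in}\int^\infty\frac{dt}{tV(t)^2}
\]
is finite. Condition (\ref{test}) with $\psi=\rho$ says that the second is
finite. So these homothetic functions are not extremal. At $p=2n/(n+1)$ they
need $\beta>2/(n+1)$, while the optimal condition is $\beta>1/(n+1)$. The
distributions that achieve it are built from polytopes with a facet in every
rational direction up to a given height.

\subsection{Further discussion}

The lower bound rests on the convexity of the logarithmic Laplace transform.
Convexity limits the spread of the exponentially tilted law near most rational
directions. Around each such direction there is then a small ball of $\theta$
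for which the tilted law of $\ip{\theta}{Z}$ is nearly arithmetic. A Gumbel
direction must eventually avoid these balls. The last step is the second moment
argument behind Khintchine's theorem, in the form used for ubiquitous systems
\cite{BDV}.

The construction also uses several known ideas. Passing between Gaussian tails
and asymptotically normal tilts by convex duality goes back to Balkema,
Kl\"{u}ppelberg and Resnick \cite{BKR}. Our building blocks are modified
logarithmic Laplace transforms of convex bodies, as in the entropic barrier of
Bubeck and Eldan \cite{BuEl}. The polytopes in Lemma \ref{polytope} are
analogues of Jarn\'{\i}k's polygon \cite{Ja}, and the exponent $2n/(n+1)$ is
related to those for convex lattice polytopes in \cite{And,BL}. Reading
Diophantine properties from short vectors in a deformed lattice is the
principle of Dani's correspondence \cite{Da}.

\section{\label{main}Main results}

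Null sets of directions are understood with respect to the uniform probability
measure $\sigma$ on $S^{n-1}$.

\begin{theorem}[lower bound]
\label{lower}Let $n\geq2$ and let $Z$ be a $\Z^n$-valued random vector whose
Gumbel directions do not form a null set. Then the function
$\psi(R)=-\log\PP\{|Z|\geq R\}$ satisfies (\ref{test}). In particular,
\[
\lim_{R\to\infty}R^{-2n/(n+1)}\log\PP\{|Z|\geq R\}=0 .
\]
\end{theorem}

\begin{theorem}[sharpness]
\label{sharp}Let $n\geq2$ and let $\psi:[1,\infty)\to[0,\infty)$ be a
non-decreasing function that satisfies (\ref{test}). There is an even
log-concave function $f:\R^n\to(0,\infty)$ with $\sum_{z\in\Z^n}f(z)=1$ such
that the following holds. If $\PP\{Z=z\}=f(z)$ for $z\in\Z^n$, then
\[
\PP\{|Z|\geq R\}\leq e^{-\psi(R)}
\]
for all sufficiently large $R$, and almost every direction is a
Gauss-exponential direction of $Z$.
\end{theorem}

For homothetic functions we can identify the individual directions. Given a
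norm $h$ on $\R^n$, set $\mathcal{M}=\{x:h(x)=1\}$. Call $\theta\in S^{n-1}$
\emph{regular} if it is the outer normal at a point $\omega\in\mathcal{M}$ such
that $\mathcal{M}$ is $C^2$ near $\omega$ and has nonzero Gauss-Kronecker
curvature at $\omega$. By the inverse function theorem the regular directions
form an open set.

\begin{theorem}[homotheticity]
\label{homo}Let $n\geq2$, $1<p<2$ and $\beta\in\R$. Let $h$ be a norm on
$\R^n$, and let $\rho:[0,\infty)\to\R$ be convex and increasing, with
$\rho(t)=t^p(\log t)^{-\beta}$ for large $t$. Let $\PP\{Z=z\}$ be proportional
to $\exp(-\rho(h(z)))$ for $z\in\Z^n$, and set
\[
\chi(q)=\left(q^{2-p}(\log q)^{\beta}\right)^{-1/(2p-2)},\qquad q\geq2 .
\]
For a regular direction $\theta$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\theta$ is a Gauss-exponential direction of $Z$.
\item[(b)] $\theta$ is a Gumbel direction of $Z$.
\item[(c)] $\dist(k,\R\theta)/\chi(|k|)\to\infty$ as $|k|\to\infty$ with
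$k\in\Z^n$.
\end{enumerate}
These conditions hold for almost every regular direction if $p<2n/(n+1)$, or if
$p=2n/(n+1)$ and $\beta>2/(n+1)$. In all other cases they fail for almost every
regular direction. If $p<2n/(n+1)$ and regular directions exist, then the
regular directions for which they fail have Hausdorff dimension $2n(p-1)/p$.
\end{theorem}

Independent coordinates arise when $h$ is the $\ell_p$ norm and $\rho(t)=t^p$.
The regular directions are then those with no zero coordinate. In Example
\ref{threehalves} we have $\chi(q)=q^{-1/2}$, and $3/2<2n/(n+1)$ exactly when
$n\geq4$. Dirichlet's theorem gives infinitely many $k$ with
$\dist(k,\R\theta)\leq C|k|^{-1/(n-1)}$, so (c) always fails for $n=2$ and
$n=3$. A combination with a single nonzero coefficient is excluded by
(\ref{anderson}).

\section{Proofs}

Throughout, $m=n-1$ and $B_2^n$ is the Euclidean unit ball. The letters $C,c$
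denote positive constants whose values may change from line to line. They
depend only on $n$ unless we say otherwise. We first put (\ref{test}) in a
dyadic form.

\begin{lemma}
\label{dyadic}Let $\psi:[1,\infty)\to[0,\infty)$ be non-decreasing, and for
$j\geq1$ set
\[
r_j=\inf\{R\geq1:\psi(R)\geq2^jR\}\in[1,\infty].
\]
Then $r_j$ is non-decreasing and tends to infinity, and (\ref{test}) holds if
and only if $\sum_j2^{j(n+1)}r_j^{-m}<\infty$.
\end{lemma}

\begin{proof}
Let $u(R)=\psi(R)/R$ and $u^*(R)=\sup_{[1,R]}u$. The sequence $r_j$ is clearly
non-decreasing, and it is unbounded because $u^*$ is finite. The integral in
(\ref{test}) equals $\int_1^\infty u(R)^{n+1}R^{-n}dR$. The series equals
$m\int_1^\infty S(R)R^{-n}dR$, where $S(R)=\sum_{j:r_j<R}2^{j(n+1)}$. If $R$ is
not one of the $r_j$, then
\[
2^{-n-1}u(R)^{n+1}-1\leq S(R)\leq2u^*(R)^{n+1}.
\]
Since $n\geq2$, the left inequality shows that convergence of the series
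implies (\ref{test}). For the converse, note that $u\geq u(r)/2$ on $[r,2r]$.
Hence $u^*(R)^{n+1}\leq C\int_1^{2R}u(s)^{n+1}ds/s$, and Fubini's theorem gives
\[
\int_1^\infty u^*(R)^{n+1}R^{-n}dR\leq C\int_1^\infty u(s)^{n+1}s^{-n}ds .
\]
\end{proof}

The next lemma is the only place where the Gumbel hypothesis is used. It is
stated with a truncation because we do not assume that exponential moments
exist.

\begin{lemma}
\label{fourier}Let $Y$ be unbounded above and in the Gumbel domain. Let
$\lambda_j\to\infty$ and $B_j\to\infty$, and let $G_j$ be events such that
$Y\leq B_j$ on $G_j$ and $\PP(G_j^c)\leq e^{-\lambda_jB_j}$. Then for every
$\delta\in(0,1)$,
\[
\lim_{j\to\infty}\ \sup_{\delta\lambda_j\leq s\leq\lambda_j/\delta}
\frac{\left|\E[e^{(\lambda_j+\ii s)Y};G_j]\right|}{\E[e^{\lambda_jY};G_j]}=0 .
\]
\end{lemma}

\begin{proof}
We drop the index $j$. For $\zeta=\lambda+\ii s$ with
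$0\leq s\leq\lambda/\delta$, Fubini's theorem gives
$\E[e^{\zeta Y};G]=\zeta\int_{-\infty}^Be^{\zeta y}\PP(\{Y>y\}\cap G)dy$.
Therefore
\begin{equation}
\Big|\E[e^{\zeta Y};G]-\zeta\int_{-\infty}^Be^{\zeta y}\PP\{Y>y\}dy\Big|
\leq\frac{|\zeta|}{\lambda}e^{\lambda B}\PP(G^c)\leq1+\frac1\delta .
\label{trunc}
\end{equation}

We use the representation theorem of Balkema and de Haan \cite{BH72}, see also
\cite[Section 1.1]{Res}. It states that $\PP\{Y>y\}\sim F(y)$ as $y\to\infty$,
where $F>0$ is such that $b=-F'/F$ is positive and locally absolutely
continuous, with $b'/b^2\to0$. Fix $0<\varepsilon<1/4$. Choose $y_0\geq0$ such
that $|b'|\leq\varepsilon b^2$ and $|\PP\{Y>y\}/F(y)-1|\leq\varepsilon$ on
$[y_0,\infty)$. Set
\[
w(y)=e^{\lambda y}F(y)\hspace{0.65in}I=\lambda\int_{y_0}^Bw(y)dy .
\]
For large $j$ we have $I\geq\lambda e^{\lambda(y_0+1)}F(y_0+2)$, so
$1\leq e^{\lambda y_0}=o(I)$. Also $w(B)\leq2$, since $\{Y>B\}\subseteq G^c$.

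Let $J=\int_{y_0}^B(\lambda-b)^2w$. As $w'=(\lambda-b)w$, integration by parts
shows that, once $\lambda\geq b(y_0)$,
\[
J=\big[(\lambda-b)w\big]_{y_0}^B+\int_{y_0}^Bb'w
\leq2\lambda+\varepsilon\int_{y_0}^Bb^2w
\leq2\lambda+2\varepsilon J+2\varepsilon\lambda I .
\]
Thus $J\leq5\varepsilon\lambda I$ for large $j$, and the Cauchy-Schwarz
inequality gives $\int_{y_0}^B|w'|\leq\sqrt{5\varepsilon}\,I$. For
$s\geq\delta\lambda$, a second integration by parts gives
\[
\Big|\zeta\int_{y_0}^Be^{\ii sy}w(y)dy\Big|
\leq\frac{|\zeta|}{s}\Big(w(y_0)+w(B)+\int_{y_0}^B|w'|\Big)
\leq\Big(1+\frac1\delta\Big)\big(\sqrt{5\varepsilon}+o(1)\big)I .
\]
The range $y<y_0$ contributes $o(I)$ to the integral term in (\ref{trunc}). So
the numerator in the statement is at most
$(1+1/\delta)(\sqrt{5\varepsilon}+\varepsilon+o(1))I$, uniformly in $s$. By
(\ref{trunc}) with $s=0$, the denominator is at least $(1-\varepsilon-o(1))I$.
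Now let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \protect\ref{lower}]
The vector $Z$ is unbounded, so $\psi$ is finite. The last assertion of the
theorem follows from (\ref{test}), because the integral over $[R,\infty)$ is at
least $\psi(R)^{n+1}R^{-2n}/(2n)$. Suppose then that (\ref{test}) fails.

\emph{Step 1: a compact set of good directions.} Write $Z=(Z_1,Z')$ and
$Y_\alpha=Z_1+\ip{\alpha}{Z'}$ for $\alpha\in\R^m$. Let $\mathcal{G}$ be the
set of $\alpha\in[-1,1]^m$ for which $(1,\alpha)$ points in a Gumbel direction.
After permuting the coordinates and changing signs, we may assume that
$\mathcal{G}$ has outer Lebesgue measure $2\gamma>0$. In this proof constants
may also depend on $\gamma$. Set $\delta=4^{-m-1}\gamma$ and $\lambda_j=2^j$.

Apply Lemma \ref{dyadic} to $\psi/\sqrt n$. The series diverges, so every $r_j$
is finite. We may therefore choose $R_j\in[r_j,2r_j]$ such that
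\begin{equation}
\psi(R_j)\geq\sqrt n\,\lambda_jR_j\hspace{0.65in}
\sum_j\lambda_j^{n+1}R_j^{-m}=\infty .  \label{radii}
\end{equation}
Let $G_j=\{|Z|<R_j\}$ and define
\[
H_j(\alpha)=\log\E[e^{\lambda_jY_\alpha};G_j]\hspace{0.5in}
\E_{j,\alpha}[X]=e^{-H_j(\alpha)}\E[Xe^{\lambda_jY_\alpha};G_j].
\]
The function $H_j$ is smooth, convex and $\lambda_jR_j$-Lipschitz on $\R^m$.

Let $E_J$ be the set of $\alpha\in[-1,1]^m$ such that
\begin{equation}
\left|\E_{j,\alpha}e^{2\pi\ii qY_\alpha}\right|\leq\tfrac14
\quad\text{for all }j\geq J\text{ and all integers }
q\in[\delta\lambda_j,\lambda_j].  \label{good}
\end{equation}
These sets are compact and increase with $J$. By Lemma \ref{fourier} with
$B_j=\sqrt nR_j$, their union contains $\mathcal{G}$. Fix $J$ such that $E=E_J$
has $\vol(E)\geq\gamma$.

\emph{Step 2: holes in $E$ at one scale.} Set
$D_j=\delta^{-1}\lambda_j^{-n/m}$. Fix $j\geq J$ with $D_j\leq1$, and write
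$\lambda,R,D,H$ without the index.

By Dirichlet's theorem, for each $\alpha$ there are an integer
$1\leq q\leq\lambda$ and $a\in\Z^m$ with
$\|q\alpha-a\|_\infty\leq\lambda^{-1/m}$. For a given $q$, this is possible on
a subset of $[-1,1]^m$ of measure at most $4^m/\lambda$. So for $\alpha$
outside a set of measure $4^m\delta=\gamma/4$, there is a rational point $a/q$
with
\begin{equation}
\delta\lambda\leq q\leq\lambda\hspace{0.65in}\|\alpha-a/q\|_\infty\leq D .
\label{dirichlet}
\end{equation}

Next let $\tau=3mD$ and
\[
\Delta(\alpha)=\sum_{l=1}^m\big(H(\alpha+\tau e_l)+H(\alpha-\tau e_l)
-2H(\alpha)\big)\geq0 .
\]
For a smooth convex Lipschitz function $\varphi$ on $\R$, the second difference
with step $\tau$ has integral
$\tau^2\int\varphi''\leq2\tau^2\mathrm{Lip}(\varphi)$. Hence
$\int_{[-1,1]^m}\Delta\leq C\lambda RD^2$. By Markov's inequality, outside a
further set of measure at most $\gamma/4$,
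\begin{equation}
\Delta(\alpha)\leq C\lambda RD^2 .  \label{second}
\end{equation}
Let $E'$ consist of the points of $E$ that satisfy both (\ref{dirichlet}) and
(\ref{second}). Then $\vol(E')\geq\gamma/2$.

Consider $\alpha^*\in E'$ with its rational point $a/q$. Put
$v=\nabla H(\alpha^*)/\lambda$ and
\[
\widetilde H(\alpha)=H(\alpha)-H(\alpha^*)-\lambda\ip{v}{\alpha-\alpha^*}.
\]
This function is convex and non-negative. It is at most $\Delta(\alpha^*)$ at
the points $\alpha^*\pm\tau e_l$, and hence on their convex hull. That hull
contains the cube $\{\|\alpha-\alpha^*\|_\infty\leq3D\}$. So for
$\|\alpha-\alpha^*\|_\infty\leq2D$,
\[
\E_{j,\alpha}\exp\big(\pm\lambda D(Z'_l-v_l)\big)
=\exp\big(\widetilde H(\alpha\pm De_l)-\widetilde H(\alpha)\big)
\leq e^{\Delta(\alpha^*)} .
\]
Adding the two signs and applying Jensen's inequality,
\[
\lambda D\,\E_{j,\alpha}|Z'_l-v_l|\leq\log2+\Delta(\alpha^*)
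\leq C(1+\lambda RD^2).
\]
Since $qZ_1+\ip{a}{Z'}$ is an integer, it follows that
\[
\left|\E_{j,\alpha}e^{2\pi\ii qY_\alpha}\right|
=\left|\E_{j,\alpha}e^{2\pi\ii\ip{q\alpha-a}{Z'-v}}\right|
\geq1-C(1+\lambda RD^2)\frac{\|\alpha-a/q\|_\infty}{D}.
\]
Let $\varepsilon_j=c/(1+\lambda_jR_jD_j^2)$, with $c\leq1$ sufficiently small.
On the cube $\{\|\alpha-a/q\|_\infty\leq\varepsilon_jD\}$ the last estimate
applies, and its right side is at least $1/2$. By (\ref{good}), this cube is
disjoint from $E$.

Choose a maximal $5D$-separated subset of $E'$ in the supremum norm. It has
between $cD^{-m}$ and $CD^{-m}$ elements, and the associated rational points
are $3D$-separated. Let $A_j$ be the union of the corresponding cubes. Then
\begin{equation}
c\varepsilon_j^m\leq\vol(A_j)\leq C\varepsilon_j^m\hspace{0.4in}
A_j\subseteq\{\alpha:0<\dist_\infty(\alpha,E)\leq2D_j\}.  \label{holes}
\end{equation}

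\emph{Step 3: combining the scales.} We have
$\lambda_jR_jD_j^2=\delta^{-2}R_j\lambda_j^{-(n+1)/m}$. Thus
$\varepsilon_j^m\geq c\min\{1,\lambda_j^{n+1}R_j^{-m}\}$, and
$\sum_j\varepsilon_j^m=\infty$ by (\ref{radii}).

Let $i<j$. By separation, each cube of $A_i$ meets at most
$C(1+(\varepsilon_iD_i/D_j)^m)$ cubes of $A_j$. Therefore
\[
\vol(A_i\cap A_j)\leq CD_i^{-m}\Big(1+\frac{\varepsilon_i^mD_i^m}{D_j^m}\Big)
\varepsilon_j^mD_j^m=C\varepsilon_j^m\big(2^{-n(j-i)}+\varepsilon_i^m\big).
\]
Given a large $J_1$, choose $J_2$ such that
$S=\sum_{j=J_1}^{J_2}\varepsilon_j^m\geq1$. With all indices running from $J_1$
to $J_2$, the Cauchy-Schwarz inequality gives
\[
\vol\Big(\bigcup_jA_j\Big)\geq
\frac{\big(\sum_j\vol(A_j)\big)^2}{\sum_{i,j}\vol(A_i\cap A_j)}
\geq\frac{cS^2}{S+S^2}\geq\frac c2 ,
\]
where $c$ does not depend on $J_1$. By (\ref{holes}), the union lies in
$\{\alpha:0<\dist_\infty(\alpha,E)\leq2D_{J_1}\}$. These bounded sets decrease
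to the empty set as $J_1\to\infty$, so their measure tends to zero. This is a
contradiction.
\end{proof}

We turn to sufficient conditions. The following lemma serves for both of the
remaining theorems. Conditions (i) and (ii) produce a copy of $\Lambda_n$, and
condition (iii) makes the lattice equidistribute in it.

\begin{lemma}
\label{criterion}Let $g:\R^n\to\R$ be convex with
$\sum_{z\in\Z^n}e^{-g(z)}<\infty$, let $\PP\{Z=z\}$ be proportional to
$e^{-g(z)}$ on $\Z^n$, and let $\theta\in S^{n-1}$. For all large $\lambda$,
let $y=y_\lambda$ be a point and $\Sigma=\Sigma_\lambda$ a positive definite
matrix, such that $\ip{\theta}{y_\lambda}$ is continuous in $\lambda$ and tends
to infinity. Suppose that as $\lambda\to\infty$:
\begin{enumerate}
\item[(i)] the smallest eigenvalue of $\Sigma$ tends to infinity;
\item[(ii)] $g(y+\Sigma^{1/2}x)-g(y)-\lambda\ip{\theta}{\Sigma^{1/2}x}
\to|x|^2/2$ uniformly on compact sets;
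\item[(iii)] for every $N>0$,
\[
\inf\big\{|\Sigma^{1/2}(k-s\theta)|:s\in\R,\ k\in\Z^n,\
0<|k|\leq N\lambda\big\}\to\infty .
\]
\end{enumerate}
Then $\theta$ is a Gauss-exponential direction of $Z$.
\end{lemma}

\begin{proof}
Set $\xi=\lambda\theta$ and $\kappa=|\Sigma^{1/2}\xi|$, so that
$\kappa\to\infty$. Choose an orthonormal basis $(u_i)_1^n$ with
$u_1=\Sigma^{1/2}\xi/\kappa$, and define
\[
Tx=\Sigma^{1/2}\Big(\frac{x_1}{\kappa}u_1+\sqrt{2\pi}\sum_{i=2}^nx_iu_i\Big).
\]
Then $\ip{\xi}{Tx}=x_1$. By (ii), uniformly on compact sets,
\begin{equation}
g_\lambda(x):=g(y+Tx)-g(y)\to x_1+\pi\sum_{i=2}^nx_i^2 .  \label{local}
\end{equation}

For $k\in\Z^n\setminus\{0\}$ and $s=\ip{\Sigma^{1/2}k}{u_1}/\kappa$, we have
\[
|T^Tk|^2=s^2+2\pi|\Sigma^{1/2}(k-s\xi)|^2 .
\]
Suppose that $|T^Tk|\leq N$ for some nonzero $k=k_\lambda$, along a sequence
$\lambda\to\infty$. Then $|s|\leq N$, and $|k-s\xi|\to0$ by (i). So eventually
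$|k|\leq(N+1)\lambda$, which contradicts (iii). Hence the minimal distance of
the lattice $T^T\Z^n$ tends to infinity.

Let $\nu_\lambda$ be the measure with mass $|\det T|^{-1}$ at each point of
$T^{-1}(\Z^n-y)$. For a Schwartz function $\varphi$, Poisson summation gives
\[
\Big|\int\varphi\,d\nu_\lambda-\int\varphi\,dx\Big|
\leq\sum_{k\neq0}|\widehat\varphi(T^Tk)|\to0 .
\]
The bound is the same for all translates of $\varphi$. So $\nu_\lambda$
converges vaguely to Lebesgue measure, and for large $\lambda$ it gives mass at
most $C$ to every unit ball.

The limit in (\ref{local}) is at least $1$ on $\{|x|=1,\ x_1\geq0\}$. Since
$g_\lambda$ is convex and vanishes at $0$, for large $\lambda$ we have
$g_\lambda(x)\geq|x|/2$ whenever $|x|\geq1$ and $x_1\geq0$. It follows that
$e^{-g_\lambda}1_{\{x_1>0\}}\nu_\lambda$ converges weakly to the probability
measure $\Lambda_n1_{\{x_1>0\}}dx$. After normalization, the former measure is
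the law of $T^{-1}(Z-y)$ given $\ip{\theta}{Z}>\ip{\theta}{y}$. Finally, every
large $L$ equals $\ip{\theta}{y_\lambda}$ for some $\lambda$, and this
$\lambda$ tends to infinity with $L$.
\end{proof}

For a symmetric convex body $K$, let $\|\cdot\|_K$ be the norm with unit ball
$K$, and let $\|\xi\|_{K^\circ}=\max_{x\in K}\ip{\xi}{x}$. The next lemma is
the source of the gain over homothetic functions.

\begin{lemma}
\label{polytope}For each $Q\geq1$ there is a symmetric polytope $P=P_Q$ with
$n^{-1/2}B_2^n\subseteq P\subseteq B_2^n$ that has the following property. For
each $0<v\leq n^{-1/2}$ there is a set $\mathcal{B}(Q,v)\subseteq S^{n-1}$ with
\[
\sigma(\mathcal{B}(Q,v))\leq CQ^{2n}v^m
\]
such that, whenever $\theta\notin\mathcal{B}(Q,v)$, $0<v'\leq v$, $k\in\Z^n$
and $0<|k|\leq Q$, there are $x,x'\in P$ with
\[
\ip{\theta}{x}=\ip{\theta}{x'}=\|\theta\|_{P^\circ}-v'\hspace{0.65in}
|\ip{k}{x-x'}|\geq v'|k|/\sqrt n .
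\]
\end{lemma}

\begin{proof}
Place a unit mass at $k/|k|$ for each $k\in\Z^n$ with $0<|k|\leq Q$. The
resulting measure is even and its support spans $\R^n$. By Minkowski's theorem
\cite[Sections 8.1 and 8.2]{Sch}, such a measure is the surface area measure of
a polytope, which is unique up to translation. Put its centroid at the origin.
By uniqueness it is then invariant under signed permutations of the
coordinates, so its circumscribed ellipsoid of minimal volume is a ball. Scale
the polytope so that this ball is $B_2^n$, and call the result $P$. John's
theorem gives $P\supseteq n^{-1/2}B_2^n$.

The surface area of $P$ is at least $c$, and there are at most $CQ^n$ vectors
$k$. So the facet $F_k$ with outer normal $k/|k|$ has area at least $cQ^{-n}$.
It contains a simplex of comparable area. Let $w_1,\ldots,w_m$ be the edge
vectors of this simplex at one vertex, and set
\[
\mathcal{B}_k=\{\theta\in S^{n-1}:|\ip{\theta}{w_i}|\leq v
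\text{ for }1\leq i\leq m\}.
\]
The cone $[0,1]\mathcal{B}_k$ lies in the parallelepiped defined by
$|\ip{x}{w_i}|\leq v$ and $|\ip{x}{k/|k|}|\leq1$. That parallelepiped has
volume at most $CQ^nv^m$. Hence $\mathcal{B}(Q,v)=\bigcup_k\mathcal{B}_k$
satisfies the stated bound.

Let $\theta\notin\mathcal{B}(Q,v)$ and $t=\|\theta\|_{P^\circ}$, so that
$v\leq t\leq1$. The values of $\ip{\theta}{\cdot}$ on $F_k$ form a subinterval
of $[-t,t]$ of length greater than $v$. It must meet $[v-t,t-v]$. After
replacing $k$ by $-k$ if necessary, there is therefore $z_1\in F_k$ with
$\ip{\theta}{z_1}=t-d$, where $v\leq d\leq t$. Choose $z_0\in P$ with
$\ip{\theta}{z_0}=t$, and let $z_2=(1-d/t)z_0\in P$. Then
$\ip{\theta}{z_2}=t-d$ and
\[
\ip{k}{z_1-z_2}\geq\|k\|_{P^\circ}-(1-d/t)\|k\|_{P^\circ}\geq d|k|/\sqrt n .
\]
Take $x$ and $x'$ to be the images of $z_1$ and $z_2$ under the homothety with
center $z_0$ and ratio $v'/d$.
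\end{proof}

We also need a standard estimate: a log-concave density on $\R^n$ with mean
zero and identity covariance is bounded by $Ce^{-c|x|}$, see e.g. \cite{KS}.
Its supremum is at least $c$, by Chebyshev's inequality. After an affine change
of variables this has two consequences.
\begin{enumerate}
\item[(L1)] If $X$ is a centered log-concave real random variable with variance
$v\leq c$, then $|\log\E e^X-v/2|\leq Cv^{3/2}$.
\item[(L2)] If $U$ has a log-concave density $\varphi$ on $\R^n$, and
$\varphi(x)$ and $\varphi(x')$ are both at least $e^{-1}\sup\varphi$, then
$\mathrm{Var}\ip{u}{U}\geq c\ip{u}{x-x'}^2$ for all $u\in\R^n$.
\end{enumerate}

\begin{proof}[Proof of Theorem \protect\ref{sharp}]
We construct a convex function $\phi$ and take $-\log f$ to be its Legendre
transform, up to an additive constant.

\emph{Step 1: parameters.} Replacing $\psi(R)$ by $\max\{\psi(R),R^{5/4}\}$
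preserves (\ref{test}). So we may assume that all the $r_j$ in Lemma
\ref{dyadic} are finite. By that lemma $\sum_j2^{j(n+1)}r_j^{-m}<\infty$, and
in particular
\begin{equation}
2^{j(n+1)/m}=o(r_j).  \label{growth}
\end{equation}
For $i\geq1$ set
\[
R_i=\frac1{128m}\min\{2^{i-j}r_j:j\geq1,\ j\geq i-3\}.
\]
The minimum exists by (\ref{growth}). Since $n+1=m+2$,
\[
\sum_i2^{i(n+1)}R_i^{-m}\leq C\sum_j2^{jm}r_j^{-m}\sum_{i\leq j+3}4^i
\leq C\sum_j2^{j(n+1)}r_j^{-m}<\infty .
\]
Choose $W_i\to\infty$, with $1\leq W_i\leq i$, so slowly that
$\sum_iW_i^{3n-1}2^{i(n+1)}R_i^{-m}<\infty$. For integers $i\geq1$ and
$0\leq l\leq3i/4$, define
\[
Q_{il}=W_i2^{i-l}\qquad M_{il}=W_i4^l\qquad R_{il}=2^{-l/m}R_i\qquad
v_{il}=\frac{M_{il}}{2^iR_{il}} .
\]
Direct calculation gives
$Q_{il}^{2n}v_{il}^m=2^{-l}W_i^{3n-1}2^{i(n+1)}R_i^{-m}$,
$\sum_lM_{il}4^{-i}\leq2i\,4^{-i/4}$ and $\sum_lR_{il}\leq2mR_i$. Therefore
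\begin{equation}
\sum_{i,l}Q_{il}^{2n}v_{il}^m<\infty\qquad\quad
\sum_{i,l}M_{il}4^{-i}<\infty\qquad\quad
\sum_{i\leq j+3}\sum_lR_{il}\leq\frac{r_j}4 .  \label{sums}
\end{equation}

\emph{Step 2: the building blocks.} Fix $(i,l)$, write $M=M_{il}$ and
$R=R_{il}$, and let $K=RP_{Q_{il}}$. Define
\[
\phi_{il}(\xi)=M\log\int_K\exp\Big(\frac{\ip{\xi}{x}-2^iR\|x\|_K}{M}\Big)dx
-c_{il},
\]
where $c_{il}$ is chosen so that $\phi_{il}(0)=0$. This function is smooth,
even and convex. Let $U$ be a random vector in $K$ with density proportional to
the integrand. This density is log-concave, and
\[
\nabla\phi_{il}(\xi)=\E U\hspace{0.65in}
\nabla^2\phi_{il}(\xi)=M^{-1}\mathrm{Cov}(U).
\]
Since $|U|\leq R$ and $M\geq1$, for all $\xi$ we have
\begin{equation}
\phi_{il}(\xi)\leq R_{il}|\xi|\hspace{0.65in}
\|\nabla^2\phi_{il}(\xi)\|\leq R_{il}^2 .  \label{always}
\end{equation}

Suppose that $|\xi|\leq2^{i-1}$, and put $a=2^iR/M$. As $|x|\leq R\|x\|_K$, the
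integrand lies between $e^{-3a\|x\|_K/2}$ and $e^{-a\|x\|_K/2}$. Using
$t^2e^{-at/2}\leq Ca^{-2}e^{-at/4}$ and then a dilation by the factor $6$,
\[
\E\|U\|_K^2\leq\frac{C}{a^2}\,
\frac{\int_Ke^{-a\|x\|_K/4}dx}{\int_Ke^{-3a\|x\|_K/2}dx}\leq\frac{6^nC}{a^2}.
\]
Hence
\begin{equation}
\|\nabla^2\phi_{il}(\xi)\|\leq CM_{il}4^{-i}\qquad\text{if }|\xi|\leq2^{i-1}.
\label{off}
\end{equation}

Now suppose that $\xi=\lambda\theta$ with $\theta\in S^{n-1}$ and
$\lambda\geq\sqrt n\,2^i$. Then $\mu=\|\xi\|_{K^\circ}-2^iR$ is non-negative.
On $K$ we have $\ip{\xi}{x}-2^iR\|x\|_K\leq\mu\|x\|_K\leq\mu$. The left side is
at least $\mu-M$ at every $x\in K$ with $\ip{\xi}{x}=\|\xi\|_{K^\circ}-M$. So
at such points the density of $U$ is at least $e^{-1}$ times its supremum.

Assume further that $v_{il}\leq n^{-1/2}$,
$\theta\notin\mathcal{B}(Q_{il},v_{il})$, $k\in\Z^n$ and $0<|k|\leq Q_{il}$.
Lemma \ref{polytope} with $v'=M/(R\lambda)$ provides two such points
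$x,x'\in K$, with $x-x'\perp\theta$ and
$|\ip{k}{x-x'}|\geq M|k|/(\sqrt n\lambda)$. By (L2), for all $s\in\R$,
\begin{equation}
\ip{k-s\theta}{\nabla^2\phi_{il}(\lambda\theta)(k-s\theta)}
\geq cM_{il}|k|^2/\lambda^2 .  \label{on}
\end{equation}

\emph{Step 3: the distribution and its tail.} Let
\[
\phi_0(\xi)=(1+|\xi|^2)^{n/m}\hspace{0.65in}\phi=\phi_0+\sum_{i,l}\phi_{il}.
\]
Each $\phi_{il}$ vanishes at $0$ together with its gradient. By (\ref{sums})
and (\ref{off}), the series converges in $C^2$ on compact sets. As quadratic
forms,
\begin{equation}
\nabla^2\phi(\xi)\geq\nabla^2\phi_0(\xi)\geq(1+|\xi|^2)^{1/m}I_n .
\label{base}
\end{equation}
So $g(x)=\sup_\xi(\ip{\xi}{x}-\phi(\xi))$ is finite, even and convex.

Let $|\xi|=2^{j+3}$. By (\ref{sums}) and (\ref{always}), the terms with
$i\leq j+3$ contribute at most $|\xi|r_j/4$ to $\phi(\xi)$. By (\ref{sums}) and
(\ref{off}), those with $i>j+3$ contribute at most $C|\xi|^2$. By
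(\ref{growth}), $\phi_0(\xi)+C|\xi|^2=o(|\xi|r_j)$. Thus
$\phi(\xi)\leq|\xi|r_j/2$ for large $j$, and so
\[
g(x)\geq2^{j+2}|x|\qquad\text{whenever }|x|\geq r_j .
\]
We can therefore define $f=e^{-g}/\sum_{z\in\Z^n}e^{-g(z)}$. Given a large $R$,
choose $j$ with $r_j\leq R<r_{j+1}$. Then $j$ is large and $\psi(R)<2^{j+1}R$.
With a constant $C_f$ that depends only on $f$,
\[
\PP\{|Z|\geq R\}\leq C_f\,e^{-(2^{j+2}-1)R}\leq e^{-2^{j+1}R}\leq e^{-\psi(R)}.
\]

It remains to apply Lemma \ref{criterion} with $\xi=\lambda\theta$,
$y=\nabla\phi(\xi)$ and $\Sigma=\nabla^2\phi(\xi)$. By (\ref{base}), condition
(i) holds, and the continuous function $\ip{\theta}{y_\lambda}$ tends to
infinity.

\emph{Step 4: condition (ii).} Fix $u\in\R^n$ and let $w=\Sigma^{-1/2}u$, so
that $|w|\leq|u|\lambda^{-1/m}$. For a function $\varphi$ write
\[
\mathcal{R}(\varphi)=\varphi(\xi+w)-\varphi(\xi)-\ip{\nabla\varphi(\xi)}{w}
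-\tfrac12\ip{w}{\nabla^2\varphi(\xi)w}.
\]
The third derivatives of $\phi_0$ near $\xi$ are $O(\lambda^{2/m-1})$, so
$\mathcal{R}(\phi_0)\to0$. By (\ref{always}), $\mathcal{R}(\phi_{il})\to0$ for
each fixed $(i,l)$.

Set $t_{il}=\ip{w}{\nabla^2\phi_{il}(\xi)w}$, and note that
$\sum t_{il}\leq|u|^2$. In the notation of Step 2,
\[
\mathcal{R}(\phi_{il})=M\Big(\log\E e^X-\frac{\mathrm{Var}X}{2}\Big),
\qquad X=\frac{\ip{w}{U-\E U}}{M}.
\]
The variable $X$ is centered and log-concave, with variance
$t_{il}/M\leq|u|^2/W_i$. So if $i_0$ is large, (L1) gives
\[
\sum_{i\geq i_0}\sum_l|\mathcal{R}(\phi_{il})|
\leq C\sum_{i\geq i_0}\sum_lM_{il}^{-1/2}t_{il}^{3/2}
\leq C|u|^3\sup_{i\geq i_0}W_i^{-1/2}.
\]
This bound does not depend on $\xi$, and it tends to zero as $i_0\to\infty$.
Hence $\mathcal{R}(\phi)\to0$, which means that
\[
\Phi_\xi(u):=\phi(\xi+\Sigma^{-1/2}u)-\phi(\xi)-\ip{y}{\Sigma^{-1/2}u}
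\to|u|^2/2 .
\]
By convexity the convergence is uniform on compact sets.

Since $g(y)=\ip{\xi}{y}-\phi(\xi)$, a change of variables gives
\[
g(y+\Sigma^{1/2}x)-g(y)-\ip{\xi}{\Sigma^{1/2}x}
=\sup_u\big(\ip{x}{u}-\Phi_\xi(u)\big).
\]
Let $|x|\leq N$. The concave function under the supremum vanishes at $0$, and
for large $\lambda$ it is negative on $\{|u|=4N\}$. So the supremum may be
restricted to $|u|\leq4N$, and it converges to $|x|^2/2$ uniformly for
$|x|\leq N$. This proves (ii).

\emph{Step 5: condition (iii).} By (\ref{sums}) and $Q_{il}\geq1$, we have
$v_{il}\leq n^{-1/2}$ for all but finitely many $(i,l)$. By (\ref{sums}), Lemma
\ref{polytope} and the Borel-Cantelli lemma, almost every $\theta$ lies in only
finitely many of the sets $\mathcal{B}(Q_{il},v_{il})$. Moreover,
\[
\sigma\{\theta:\dist(k,\R\theta)\leq|k|^{-2/m}\}\leq C|k|^{-n-1},
\]
which is summable over $\Z^n\setminus\{0\}$. So for almost every $\theta$ there
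is $c_\theta>0$ with $\dist(k,\R\theta)\geq c_\theta|k|^{-2/m}$ for all nonzero
$k\in\Z^n$. Fix a direction $\theta$ with both properties, and fix $N$.

Given a large $\lambda$, choose $i$ with
$\sqrt n\,2^i\leq\lambda<\sqrt n\,2^{i+1}$. Then $N\lambda\leq W_i2^i$. Let
$s\in\R$ and $k\in\Z^n$ with $0<|k|\leq N\lambda$. If $|k|\geq W_i2^{i/4}$,
there is $0\leq l\leq3i/4$ such that $Q_{il}/2<|k|\leq Q_{il}$. In this case
(\ref{on}) gives
\[
|\Sigma^{1/2}(k-s\theta)|^2\geq cM_{il}Q_{il}^24^{-i}=cW_i^3 .
\]
If $|k|<W_i2^{i/4}$, then (\ref{base}) gives
\[
|\Sigma^{1/2}(k-s\theta)|^2\geq c_\theta^2\big(\lambda/|k|^2\big)^{2/m}
\geq c_\theta^2\big(2^{i/2}/i^2\big)^{2/m}.
\]
Both bounds tend to infinity. So (iii) holds, and $\theta$ is a
Gauss-exponential direction.
\end{proof}

\begin{proof}[Proof of Theorem \protect\ref{homo}]
Here constants may depend on $h$, $\rho$ and $\theta$. Let $\theta$ be regular,
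with corresponding point $\omega\in\mathcal{M}$, and let $g=\rho\circ h$. The
function $g$ is convex, and $h$ is $C^2$ near $\omega$. For large $t$ set
\[
y=t\omega\hspace{0.5in}\lambda=|\nabla h(\omega)|\rho'(t)\hspace{0.5in}
\ell=\sqrt{t/\rho'(t)} .
\]
Then $\nabla g(y)=\lambda\theta$, and $t$ is a continuous increasing function
of $\lambda$. From the formula for $\rho$, we have $\ell\to\infty$, $\ell=o(t)$
and
\begin{equation}
c/\chi(\lambda)\leq\ell\leq C/\chi(\lambda).  \label{ell}
\end{equation}
For $\omega'$ near $\omega$,
\[
\nabla^2g(t\omega')=\rho''(th(\omega'))\,\nabla h(\omega')\otimes
\nabla h(\omega')+t^{-1}\rho'(th(\omega'))\nabla^2h(\omega').
\]
So as $t\to\infty$ and $\omega'\to\omega$,
\[
\ell^2\nabla^2g(t\omega')\to A:=(p-1)\nabla h(\omega)\otimes\nabla h(\omega)
+\nabla^2h(\omega).
\]
By the curvature assumption, $\nabla^2h(\omega)$ is positive semidefinite with
kernel $\R\omega$. Since $\ip{\nabla h(\omega)}{\omega}=1$, the matrix $A$ is
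positive definite. Taylor's theorem now gives conditions (i) and (ii) of Lemma
\ref{criterion} with $\Sigma=\ell^2A^{-1}$.

Assume (c). Then no nonzero $k\in\Z^n$ lies on $\R\theta$, since its multiples
would violate (c). The function $\chi$ is eventually decreasing, and it is
regularly varying with index $-\tau$, where
\[
\tau=\frac{2-p}{2p-2}>0 .
\]
Fix $N,N'>0$. There is $k_0$ such that
$\dist(k,\R\theta)\geq N'\chi(|k|)\geq N'\chi(N\lambda)$ whenever
$k_0\leq|k|\leq N\lambda$. For large $\lambda$, the finitely many shorter
nonzero vectors also satisfy $\dist(k,\R\theta)\geq N'\chi(N\lambda)$. As $N'$
is arbitrary, (\ref{ell}) gives (iii). Thus (c) implies (a), and we already
know that (a) implies (b).

Suppose that (c) fails. Then there are $N>0$ and lattice points
$k_j=s_j\theta+w_j$, with $w_j\perp\theta$, $s_j\to\infty$ and
$|w_j|\leq N\chi(s_j)$. Let $Y=\ip{\theta}{Z}$, and let $\E_\lambda$ denote
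expectation under the law on $\Z^n$ proportional to
$e^{\lambda\ip{\theta}{z}-g(z)}$. For large $\lambda$, the function in (ii)
lies between $0$ and $1$ on the unit ball. By convexity it is at least $|x|/4$
outside that ball. The mesh of $\Sigma^{-1/2}\Z^n$ tends to zero, so comparing
sums with integrals gives $\E_\lambda|Z-y|\leq C\ell$.

Take $\lambda_j=\varepsilon s_j$ with a fixed $\varepsilon>0$. Since
$\ip{k_j}{Z}$ is an integer,
\[
\left|\E_{\lambda_j}e^{2\pi\ii s_jY}\right|
=\left|\E_{\lambda_j}e^{-2\pi\ii\ip{w_j}{Z-y}}\right|
\geq1-CN\frac{\chi(s_j)}{\chi(\varepsilon s_j)}\to1-CN\varepsilon^\tau .
\]
For small $\varepsilon$ the limit is positive. All exponential moments of $Y$
are finite. We may therefore choose $B_j\geq j$ so large that
$G_j=\{Y\leq B_j\}$ satisfies $\PP(G_j^c)\leq e^{-\lambda_jB_j}$, and that
conditioning on $G_j$ changes the left side by at most $1/j$. The conclusion of
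Lemma \ref{fourier} then fails, so $\theta$ is not a Gumbel direction. Hence
(b) implies (c).

For the remaining assertions, it is enough by symmetry to consider $\theta$
proportional to $(1,\alpha)$ with $\alpha$ bounded. For $k=(q,a)\in\Z\times\Z^m$,
the distance $\dist(k,\R\theta)$ is then comparable to $\|q\alpha-a\|_\infty$.
When this is bounded and $|k|$ is large, $|k|$ is comparable to $|q|$. Let
$\mathcal{W}(\varphi)$ be the set of $\alpha\in\R^m$ such that
$\dist_\infty(q\alpha,\Z^m)\leq\varphi(q)$ for infinitely many
$q\in\mathbb{N}$. Then (c) fails exactly when
$\alpha\in\bigcup_{N\in\mathbb{N}}\mathcal{W}(N\chi)$.

We use two classical theorems, for which see \cite{BDV}. Khintchine's theorem
states that, for eventually decreasing $\varphi$, the set
$\mathcal{W}(\varphi)$ is null if $\sum_q\varphi(q)^m<\infty$ and has full
measure otherwise. We have $\tau m>1$ exactly when $p<2n/(n+1)$, and for
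$p=2n/(n+1)$,
\[
\chi(q)^m=q^{-1}(\log q)^{-\beta(n+1)/2}.
\]
This gives the assertions about almost every regular direction.

Jarn\'{\i}k's theorem states that, for $\tau'>1/m$, the intersection of
$\mathcal{W}(q^{-\tau'})$ with any nonempty open set has Hausdorff dimension
$n/(1+\tau')$. For every $\varepsilon>0$,
\[
\mathcal{W}(q^{-\tau-\varepsilon})\subseteq\bigcup_N\mathcal{W}(N\chi)
\subseteq\mathcal{W}(q^{-\tau+\varepsilon}).
\]
The regular directions form an open set. So if that set is nonempty and
$p<2n/(n+1)$, its exceptional part has dimension $n/(1+\tau)=2n(p-1)/p$.
\end{proof}

\end{document}
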